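# An Elementary Proof of Optimal Sampling for Active Model Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the choice of test instances to label when the risks of two predictive models are compared. Sawade, Landwehr, and Scheffer identified the sampling distribution that asymptotically maximizes the approximate power of the resulting test. Their theorem is a statement about the exact variance of a ratio of two random sums. We derive it from two pointwise inequalities, which remove the random denominator at the price of an exponential that factorizes over the sample. The proof is self-contained and covers every competing distribution. It uses no central limit theorem, delta method, uniform integrability, higher moments, or calculus of variations.

## 1 Introduction

Suppose that one of two predictive models has to be chosen, and that labels for test instances are expensive. One can draw instances from a distribution $q$ that exposes the differences between the models, correct for this choice by importance weights, and test whether the estimated risks differ. Sawade, Landwehr, and Scheffer [11, Theorem 1] give a distribution $q^*$ whose approximate test power strictly exceeds that of any other $q$ once the number $n$ of labels is large.

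The original proof has three parts. One lemma relates power to asymptotic variance, a second evaluates that variance, and an Euler–Lagrange equation locates its minimum. The lemmas are proved in an online appendix, which we have not consulted. The difficulty lies in the second part: power is defined through the variance of the estimator at sample size $n$, and the estimator has a random denominator that can be close to zero.

The contribution of this paper is a short treatment of that denominator. The inequality $be^{1-b}\le 1$ gives a lower bound on the variance for every $q$ and every $n\ge 2$. A second pointwise inequality gives a matching upper bound. Both expectations are computed from independence alone, so the limit law of the estimator is never needed.

The form of $q^*$ goes back to classical work on importance sampling [8, 7, 6]. The shortest derivation we know linearizes the estimator by the delta method and then applies Jensen's inequality; see [9, Section 4.1] and [10, Section 2.2]. We reuse its last step and claim no improvement on that step. However, the derivation minimizes the variance of the *linearization*. As Owen [10] points out, this does not determine the limit of the rescaled variance of the estimator. Section 4 gives an example in which the first is finite and the second is infinite.

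The established way to close this gap combines a central limit theorem with uniform integrability, obtained from bounds on higher moments of the ratio. Doukhan and Lang [5, Lemma 1, Corollary 1, Section 3.1] do this with interpolation and the Hölder and Marcinkiewicz–Zygmund inequalities. Deligiannidis et al. [4, Theorem 2.2] give such moment bounds for importance sampling. These results assume moments of the weights that neither $q^*$ nor its competitors need have. Our two inequalities replace this whole chain, including the central limit theorem.

Several of our ingredients have precedents. Bounding a weighted average by its largest term is used in [5]; we apply this to blocks of observations and combine it with Chernoff's exponential bound [1]. Factorizing a denominator by means of exponentials is familiar from Laplace-transform formulas for inverse moments [2]. A finiteness condition at a single sample size appears, for inverse moments of average weights, in [3]. We are not aware of an earlier statement of the lower bound in Lemma 2.

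Section 2 fixes the setting. Section 3 gives the proof, which is contained entirely in Section 3.1, and then discusses standard loss functions. Section 4 shows that the conditions implicit in the original statement cannot be dropped, and Section 5 summarizes.

## 2 Problem Setting

Let $p(\mathbf x,y)=p(\mathbf x)p(y|\mathbf x)$ be the test distribution. Densities are taken with respect to fixed $\sigma$-finite measures, so finite pools are included. Densities that agree almost everywhere are identified. Let $f_1,f_2$ be models whose losses $\ell(f_j(\mathbf x),y)$ are integrable, with risks $R[f_j]=\mathbb E_p[\ell(f_j(\mathbf x),y)]$. Define

$$\Delta=R[f_1]-R[f_2],\qquad g(\mathbf x,y)=\ell(f_1(\mathbf x),y)-\ell(f_2(\mathbf x),y)-\Delta .$$

A *sampling distribution* is a density $q$ such that $q(\mathbf x)>0$ wherever $p(\mathbf x)>0$. We write $w=p(\mathbf x)/q(\mathbf x)$ for the weight, and $\mathbb E$ for expectation under $q(\mathbf x)p(y|\mathbf x)$. Then $w$ and $wg$ are integrable, with

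$$\mathbb E[w]=1,\qquad \mathbb E[wg]=0. \tag{1}$$

We put $\sigma_q^2=\mathbb E[w^2g^2]$, which may be infinite.

Let $w_i,g_i$ be the values of $w,g$ at $n$ independent draws, and let $W=\sum_{i=1}^n w_i$. The estimator $\hat\Delta_{n,q}$ averages the observed loss differences with weights $w_i/W$. Its error $T_n=\hat\Delta_{n,q}-\Delta$ therefore satisfies

$$W\,T_n=\sum_{i=1}^n w_ig_i. \tag{2}$$

The case $W=0$ can occur only if $q$ has mass where $p$ vanishes. We then set $\hat\Delta_{n,q}=0$, and Equation 2 still holds. Let $V_n(q)=\operatorname{Var}[\hat\Delta_{n,q}]$, with $V_n(q)=\infty$ if the estimator is not square integrable.

Fix a level $\alpha\in(0,1)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $z=\Phi^{-1}(1-\alpha/2)>0$. The approximate power of the two-sided Wald test is defined in [11] as

$$\beta_{n,q}=1-\int_0^{z}\big(\varphi(t+\mu)+\varphi(t-\mu)\big)\,dt=\Phi(\mu-z)+\Phi(-\mu-z),\qquad \mu=\frac{|\Delta|}{\sqrt{V_n(q)}}. \tag{3}$$

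By continuity, $\beta_{n,q}=\alpha$ when $V_n(q)=\infty$, and $\beta_{n,q}=1$ when $V_n(q)=0$.

The candidate for maximizing $\beta_{n,q}$ is

$$q^*(\mathbf x)=\frac{p(\mathbf x)s(\mathbf x)}{c},\qquad s(\mathbf x)=\sqrt{\int g(\mathbf x,y)^2\,p(y|\mathbf x)\,dy},\qquad c=\int p(\mathbf x)s(\mathbf x)\,d\mathbf x .$$

The statement in [11] presupposes that $q^*$ is a sampling distribution and that the variances are finite. We keep the first presupposition and need only a small part of the second:

- **(A)** $q^*$ is a sampling distribution; that is, $c<\infty$ and $s>0$ wherever $p>0$.
- **(B)** $V_k(q^*)<\infty$ for at least one sample size $k$.

No condition is imposed on the competing sampling distributions.

## 3 Optimality of the Sampling Distribution

Section 3.1 states and proves the theorem. Section 3.2 verifies (A) and (B) for the losses used in classification and regression.

### 3.1 Asymptotically Maximal Power

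**Theorem 1** (Optimal Sampling Distribution [11]). *Let $\Delta\ne0$, and let $q^*$ satisfy (A) and (B). Then every sampling distribution $q\neq q^*$ satisfies $\beta_{n,q}<\beta_{n,q^*}$ for all sufficiently large $n$.*

The proof rests on one lower and one upper bound.

**Lemma 2** (Lower Bound). *Let $q$ be a sampling distribution, $n\ge2$, and $m\in\mathbb R$. Put $v=w(g-m)$ and $\rho=e^{-2w/n}$. Then*

$$n\,\mathbb E[(T_n-m)^2]\ \ge\ \mathbb E[\rho v^2]+(n-1)\big(\mathbb E[\rho v]\big)^2 .$$

*Proof.* Let $b=W/n$. Then $0\le be^{1-b}\le1$, and $b(T_n-m)=\frac1n\sum_i v_i$ by Equation 2. Hence

$$n(T_n-m)^2\ \ge\ n(T_n-m)^2\,b^2e^{2-2b}\ =\ \frac{e^2}{n}\Big(\sum_{i=1}^n v_i\Big)^2\prod_{i=1}^n\rho_i .$$

Expand the square. The diagonal terms are nonnegative and the others are integrable. By independence, with $L=\mathbb E[\rho]$, the right-hand side has expectation

$$e^2L^{n-1}\,\mathbb E[\rho v^2]+(n-1)\,e^2L^{n-2}\big(\mathbb E[\rho v]\big)^2 .$$

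Jensen's inequality and $\mathbb E[w]=1$ give $L\ge e^{-2/n}$, so $e^2L^{n-1}$ and $e^2L^{n-2}$ are at least $1$. □

**Lemma 3** (Upper Bound). *Let $q$ be a sampling distribution with $V_k(q)<\infty$ for some $k$. Then $\limsup_n nV_n(q)\le\sigma_q^2$.*

*Proof.* We may assume $\sigma_q^2<\infty$. Fix $a\in(0,1)$. The function $\lambda\mapsto\mathbb E[e^{\lambda(a-w)}]$ has value $1$ and right derivative $a-1<0$ at zero. We can thus fix $\lambda>0$ with $r=\mathbb E[e^{\lambda(a-w)}]<1$.

Arrange $n>k$ observations on a circle. For each of the $n$ blocks $I$ of $k$ consecutive observations, let $W_I$ be its total weight, and let $T_I$ be the error of the estimator computed from that block alone. Each observation lies in $k$ blocks, so $kW=\sum_I W_I$ and $kWT_n=\sum_I W_IT_I$. Thus $T_n$ is a convex combination of the $T_I$ (if $W=0$, they all equal $T_n$), and $T_n^2\le\sum_I T_I^2$. It follows that

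$$T_n^2\ \le\ \Big(\frac1{an}\sum_{i=1}^n w_ig_i\Big)^2+\sum_I T_I^2\,\exp\Big(\lambda an-\lambda\sum_{i\notin I}w_i\Big).$$

Indeed, the first term suffices if $W\ge an$, and otherwise every exponential is at least $1$. Taking expectations, with independence and Equation 1, gives

$$nV_n(q)\ \le\ n\,\mathbb E[T_n^2]\ \le\ \frac{\sigma_q^2}{a^2}+n^2\,\mathbb E[T_k^2]\,e^{\lambda ak}\,r^{\,n-k}.$$

Let $n\to\infty$ and then $a\to1$. □

*Proof of Theorem 1.* Every sampling distribution has $\mathbb E[ws]=c$ and $\mathbb E[w^2s^2]=\sigma_q^2$, which gives the classical identity

$$\sigma_q^2=c^2+\mathbb E[(ws-c)^2]. \tag{4}$$

Since $ws=c\,q^*/q$, the last term vanishes exactly when $q=q^*$.

Suppose that $\beta_{n,q}\ge\beta_{n,q^*}$ for infinitely many $n$, and let $n$ run through these values. We show that $q=q^*$.

The expression in Equation 3 is strictly increasing in $\mu\ge 0$, because its derivative $\varphi(\mu-z)-\varphi(\mu+z)$ is positive for $\mu>0$. Together with Lemma 3, this yields

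$$nV_n(q)\le nV_n(q^*)\le c^2+o(1).$$

In particular, the mean $m_n=\mathbb E[T_n]$ under $q$ exists for large $n$. Lemma 2 with $m=m_n$ gives

$$\mathbb E\big[e^{-2w/n}w^2(g-m_n)^2\big]+(n-1)\Big(\mathbb E[e^{-2w/n}wg]-m_n\,\mathbb E[e^{-2w/n}w]\Big)^2\ \le\ c^2+o(1). \tag{5}$$

By dominated convergence and Equation 1, the two expectations in the second term tend to $0$ and $1$, respectively. That term stays bounded, so $m_n\to0$. Fatou's lemma, applied to the first term, now gives $\sigma_q^2\le c^2$. By Equation 4, $q=q^*$. □

The same lines yield the variance formula of [11, Lemma 3].

**Corollary 4** (Limit of the Variance). *If a sampling distribution $q$ has $V_k(q)<\infty$ for some $k$, then $nV_n(q)\to\sigma_q^2$ in $[0,\infty]$.*

*Proof.* Lemma 3 bounds the limit superior. If $nV_n(q)\to C<\infty$ along a subsequence, then Equation 5 holds along it with $C$ in place of $c^2$, and $\sigma_q^2\le C$ follows as before. □

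### 3.2 Standard Loss Functions

Condition (B) is automatic whenever the ordinary comparison, with $q=p$, has finite variance.

**Lemma 5** (Finite Variance). *If (A) holds and $\mathbb E_p[g^2]<\infty$, then (B) holds with $k=2$.*

*Proof.* Sample from $q^*$. Since $(w_1+w_2)^2\ge4w_1w_2$, we have

$$T_2^2\le\frac{w_1^2g_1^2+w_2^2g_2^2}{2w_1w_2}.$$

Because $w=c/s$, the conditional mean of the right-hand side given $\mathbf x_1,\mathbf x_2$ is $s(\mathbf x_1)s(\mathbf x_2)$. Hence $\mathbb E[T_2^2]\le(\mathbb E[s])^2=(\mathbb E_p[g^2]/c)^2$. □

We also have $c^2\le\mathbb E_p[g^2]$. For square-integrable losses, it therefore only remains to check that $s>0$.

For the zero-one loss with $0<|\Delta|<1$, the loss difference lies in $\{-1,0,1\}$. Thus $g$ never vanishes, and $s>0$.

For the squared loss with $\Delta\neq0$, suppose that $y$ and $f_j(\mathbf x)$ have finite fourth moments and that $p(y|\mathbf x)$ is never a point mass. Here $g=(f_1-f_2)(f_1+f_2-2y)-\Delta$. This equals $-\Delta$ where the models agree, and is a nonconstant affine function of $y$ elsewhere. Again $s>0$.

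## 4 Counterexamples

We now show that the theorem is false without (A) or without (B). The original statement therefore needs these conditions as well.

### 4.1 Infinite Variance

If (B) fails, then $\beta_{n,q^*}=\alpha\le\beta_{n,q}$ for all $n$ and $q$, so the conclusion fails for every competitor. This can happen even though (A) holds and the delta method applies.

Take $p(x)\propto 1/(x^2\ln^2x)$ on $[e,\infty)$, let $y$ be uniform on $\{0,x\}$, and use the absolute loss with $f_1(x)=-1$ and $f_2(x)=x$. Both risks are finite, $\Delta=1$, and $g=\pm x$ with a fair sign. Consequently,

$$s(x)=x,\qquad q^*(x)=\frac1{x\ln^2x},\qquad w=\frac cx,\qquad wg=\pm c .$$

Under $q^*$, both $w$ and $wg$ are bounded, and $\sqrt n\,T_n$ converges in distribution to $\mathcal N(0,c^2)$. On the other hand,

$$\mathbb E[T_n^2\mid x_1,\dots,x_n]=\frac{n}{(\sum_i 1/x_i)^2}\ge\frac{(\min_i x_i)^2}{n},$$

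and $\Pr(\min_i x_i>t)=(\ln t)^{-n}$ for $t\ge e$. Hence $V_n(q^*)=\infty$ for every $n$. The limit law alone thus cannot establish Theorem 1.

### 4.2 Incomplete Support

If $c$ is zero or infinite, then $q^*$ is undefined. In the remaining case in which (A) fails, the set $\{s>0\}$ has probability $\pi\in(0,1)$ under $p$. Suppose that this is so and that the loss is bounded.

Where $s=0$, we have $g=0$ almost surely. Conditioning $p$ on $\{s>0\}$ therefore preserves $\Delta$. Under $q^*$, it divides all weights by $\pi$ and leaves the estimator unchanged. Corollary 4, applied to the conditioned distribution, gives $nV_n(q^*)\to c^2/\pi^2$.

The sampling distribution $q=\pi q^*+(1-\pi)p$ satisfies $q\ge\pi q^*$, so

$$\lim_n nV_n(q)=\int\frac{p^2s^2}{q}\,d\mathbf x\le\frac{c^2}{\pi}<\frac{c^2}{\pi^2}.$$

Thus $\beta_{n,q}>\beta_{n,q^*}$ for all large $n$.

## 5 Conclusion

We have proved the optimality theorem of Sawade, Landwehr, and Scheffer for the approximate power as they define it, with the exact finite-sample variance and with strict inequality against every other sampling distribution. Two pointwise inequalities reduce the variance of the ratio to products of single-observation expectations. Dominated convergence and Fatou's lemma then complete the argument. Competitors with unbounded weights or infinite variance need no separate treatment.
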